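# Sparse Signal Sampling using Adaptive Linear Projections: Three Samples per Index

Claude

*Autonomous unpublished manuscript*

# Chapter 1. Introduction

A sampler that sees its earlier samples can aim the next one. In a sensor network, for example, the collecting node can announce new combining weights after each round of measurements. We ask exactly how many samples such a system needs to locate a sparse signal.

Reeves [1] studied this question for a matrix drawn in advance. He proposed fixing the signal-to-noise ratio (SNR) of each sample and asking for a fraction of the support, and he proved necessary and sufficient conditions for that task. He left open what other matrices can do, what efficient estimators can do, and how the answer changes when noise enters before sampling.

Here we optimize over all linear samplers, adaptive ones included, and find the exact threshold for sparse signals at large SNR.

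## 1.1 Our Contributions

Let $x\in\mathbb R^n$ have $k$ non-zero Gaussian entries, and put $\gamma=\log\mathsf{SNR}/\log(n/k)$. Suppose that $n/k$ and $\mathsf{SNR}$ tend to infinity, at any relative speed, and that $k$ exceeds every fixed power of $\log(n/k)$. For fixed $\alpha\in(0,1)$, the number of adaptive samples needed to recover a fraction $1-\alpha$ of the support is

$$
m=(1+o(1))\,\frac{(1-\alpha)k}{1-\frac23e^{-\gamma/2}}. \tag{1.1}
$$

In particular, at a large fixed SNR each recovered index costs essentially three samples.

- **Fewer samples fail.** Theorem 3.1 is a non-asymptotic strong converse for every adaptive scheme. Below (1.1), the probability of success is exponentially small in $k$.
- **The threshold is attained efficiently.** Theorem 4.1 gives a polynomial-time scheme. It also applies to a large class of non-stochastic signals.
- **The position of the noise does not move the threshold.** Theorem 5.1 shows that (1.1) also holds when noise is added before sampling. Consequently, adaptive $\ell_2/\ell_2$ recovery needs $(3-o(1))k$ samples, even with approximation factor $(n/k)^{o(1)}$.

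## 1.2 Overview of Related Work

For a fixed matrix, the bounds in [1, 4] require about $2(1-\alpha)k\log(n/k)/\log(1+\mathsf{SNR})$ samples. At fixed SNR, the cost per index therefore diverges as the signal becomes sparser. Achievable rates and sharp constants for random matrices appear in [3, 5].

For adaptive sampling with noise in the signal, Indyk, Price and Woodruff [6] use $O(k\log\log(n/k))$ samples. Later work improves the dependence on accuracy and on the number of rounds [8, 9]. The lower bound with unlimited rounds is of order $k+\log\log n$ [7]. For noise in the samples, [10, 11] study the required sensing energy, and [12] gives a necessary condition on the number of samples up to constant factors. We know of no published result that determines the constant in (1.1), or even gives $O(k)$ samples at fixed SNR.

Our converse extends the argument of Gastpar and Bresler [2], used in [1, Theorem 3.3], which subtracts the information spent on the non-zero values. It also uses change of measure [13], mixture predictors from online regression [14, 15], maximal-volume column selection [16], and Maurey's sampling argument [17]. The new step is a family of inequalities, one for each power level, that holds along every path of an adaptive sampler.

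Our scheme narrows candidate sets with growing precision, as in [6]. It combines this with superposition and successive cancellation [18], unequal power allocation [19], and the nearest-subspace estimator of [1, 20].

# Chapter 2. Problem Setup

## 2.1 Sampling Model

The samples are

$$
y_t=\langle\phi_t,x\rangle+w_t,\qquad \|\phi_t\|\le1,\qquad t=1,\dots,m, \tag{2.1}
$$

where the $w_t$ are independent standard Gaussians. The row $\phi_t$ may depend on $y_1,\dots,y_{t-1}$ and on private randomness. The rows form a matrix $\Phi$, and $\Phi_K$ is its restriction to the columns in $K$. Noise added before sampling is treated in Chapter 5.

## 2.2 Sparse Signal Classes

The support $K$ has size $k$, and its elements are called *active*. Write $x=\mu\xi$, where $\mu>0$ is a known scale. With natural logarithms, define

$$
\mathsf{SNR}=\frac{k\mu^2}{n},\qquad \ell=\log\frac nk,\qquad \gamma=\frac{\log \mathsf{SNR}}{\ell},\qquad \theta(\gamma)=1-\frac23e^{-\gamma/2}.
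$$

Thus $\mu^2=e^{(1+\gamma)\ell}$. We assume $\mathsf{SNR}\ge1$, so $\theta(\gamma)\ge1/3$.

**Definition 2.1.** In the *Gaussian class* $\mathcal G$, the support is uniform and the values $\xi_i$, $i\in K$, are independent standard Gaussians.

**Definition 2.2.** A signal is in the *regular class* $\mathcal R(\Lambda)$ if, given its support, the values $\xi_i$ are independent (possibly deterministic) and

$$
\mathbb E\sum_{i\in K}\left(|\xi_i|^{1/2}+|\xi_i|^{-1/2}\right)\le\Lambda k.
$$

The class $\mathcal R(3)$ contains $\mathcal G$. It also contains every fixed signal with $1\le|\xi_i|\le2$ on its support.

## 2.3 Recovery Task

A scheme outputs a set $\hat K$ of size $k$. As in [1], the distortion is $d(K,\hat K)=k-|K\cap\hat K|$. The scheme *succeeds* if $d(K,\hat K)\le\alpha k$.

# Chapter 3. Support Recovery: Necessary Conditions

## 3.1 Results

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. If $\ell\ge3$ and*

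$$
m\le\frac{k}{\theta(\gamma)}\left(1-\alpha-c\,\frac{\log\ell}{\ell}\right), \tag{3.1}
$$

*then every adaptive scheme succeeds on $\mathcal G$ with probability at most $2e^{-3k}$.*

**Corollary 3.1.** *Under the same conditions, for every scheme there is a fixed signal with $1\le|\xi_i|\le2$ on its support for which the success probability is at most $2e^{-k}$.*

*Proof.* A Gaussian signal has this form with probability at least $e^{-2k}$. Condition on that event. □

## 3.2 Discussion

Informally, a sample contains power levels $\mu^2e^{-z\ell}$, running from the top at $z=0$ to the noise at $z=1+\gamma$. Let $N(z)$ be the number of dimensions that the unknown values occupy at level $z$. The other $m-N(z)$ dimensions can carry information about the support. If $\ell H(z)$ is the support information above level $z$, we expect $H'\le(m-N)/2$.

The energy constraint allows only about $ke^{z\ell}$ coordinates to reach level $z<1$. Naming an active one among them takes $z\ell$ nats, which suggests $H\le zN$. Together these inequalities give $H(1)\le m/3$.

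The difficulty is that the matrix, and hence the levels, depend on the samples. We handle this by making the comparison separately for each sample path.

## 3.3 Proofs

### 3.3.1 Proof of Theorem 3.1

Condition on the private randomness, so that $\Phi=\Phi(y)$. By (3.1), $m\le3k$. All $O(\cdot)$ constants in this chapter are absolute.

Write $\mathcal N(y;\Sigma)$ for the centered Gaussian density with covariance $\Sigma$. Call a matrix $V(y)$ *causal* if its row $t$ depends only on $y_1,\dots,y_{t-1}$. For causal $V$ and $\nu>0$, the function

$$
y\longmapsto\mathcal N\big(y;\nu I+V(y)V(y)^T\big) \tag{3.2}
$$

is a probability density. Indeed, generate $y_t=\langle V_t,g\rangle+\sqrt\nu\,w_t$ sequentially, with $g$ standard Gaussian. The joint density is $\mathcal N(g;I)\,\mathcal N(y-V(y)g;\nu I)$, and integrating over $g$ gives (3.2).

In particular, the density of $y$ given $K$ is

$$
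p_K(y)=\mathcal N(y;I+\mu^2\Phi_K\Phi_K^T).
$$

Call $(K,y)$ *typical* if $y=\mu\Phi_K(y)\xi_K+w$ for some $\xi_K,w$ of norm at most $4\sqrt k$. The chi-squared Chernoff bound, with at most $4k$ degrees of freedom, shows that the actual pair is typical with probability at least $1-e^{-3k}$.

For $0\le z\le1+\gamma$, put $\bar z=\min(z,1)$ and $\nu_z=\mu^2e^{-z\ell}\ge1$. For each pair $(K,y)$, define

$$
N(z)=m-\operatorname{tr}\,(I+e^{z\ell}\Phi_K\Phi_K^T)^{-1},\qquad
F(z)=\frac1{2\ell}\log\frac{\det(\nu_zI+\mu^2\Phi_K\Phi_K^T)}{\det(I+\mu^2\Phi_K\Phi_K^T)}.
$$

Then $N$ is non-decreasing with values in $[0,m]$, and

$$
F'=-\tfrac12(m-N),\qquad F(1+\gamma)=0.
$$

The main step is the following lemma, proved in Section 3.3.2.

**Lemma 3.1.** *For each $z$ there is a probability density $f_z$, not depending on $K$, such that every typical pair satisfies*

$$
\log\frac{p_K(y)}{f_z(y)}\le\ell\big[\bar zN(z)+F(z)\big]+O(k\log\ell).
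$$

**The best level.** We claim that for every pair $(K,y)$,

$$
H_*:=\min_z\big[\bar zN(z)+F(z)\big]\le\theta(\gamma)m. \tag{3.3}
$$

Put $H(z)=H_*-F(z)$. Then $H\le\bar zN$, so

$$
H'\le\tfrac12(m-H/\bar z).
$$

On $(0,1]$ this says $(\sqrt z\,H)'\le\frac m2\sqrt z$. Since $H$ is bounded, integration gives $H(1)\le m/3$. On $[1,1+\gamma]$ it says that $e^{z/2}(H-m)$ is non-increasing. Hence

$$
H_*=H(1+\gamma)\le m-\tfrac23me^{-\gamma/2},
$$

which is (3.3).

**One reference density.** If $\gamma\le\ell$, let $f$ be the average of $f_z$ over the $O(\ell^2)$ multiples of $1/\ell$ in $[0,1+\gamma]$. Rounding $z$ down to this grid does not increase $\bar zN(z)$, and it increases $F$ by at most $m/(2\ell)$.

If $\gamma>\ell$, take $f=f_{1+\gamma}$ and use $\ell N\le\ell m\le\ell\theta(\gamma)m+m$.

In both cases, there is an absolute constant $c_0$ such that every typical pair satisfies

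$$
p_K(y)\le\exp\big(\theta(\gamma)m\ell+c_0k\log\ell\big)\,f(y). \tag{3.4}
$$

**Change of measure.** A fixed set $\hat K$ meets a uniform support in at least $(1-\alpha)k$ indices with probability at most $2^ke^{-(1-\alpha)k\ell}$. Integrating (3.4) over the successful typical pairs gives

$$
\mathbb P\{\text{success}\}\le e^{-3k}+\exp\big(\theta(\gamma)m\ell+c_0k\log\ell+k-(1-\alpha)k\ell\big).
$$

Taking $c=c_0+4$ proves the theorem. □

### 3.3.2 Proof of Lemma 3.1

Fix $z$. Let $A=e^{z\ell/2}\Phi$, with columns $a_i$.

**A causal list of strong columns.** Coordinate $i$ *enters* at the first time $t$ for which $\sum_{s\le t}A_{si}^2>1/\ell$. Give the coordinates serial numbers in order of entry, breaking ties by index. Since $\|A\|_F^2\le3ke^{z\ell}$ and $n=ke^\ell$, at most $n_z=\lfloor3k\ell e^{\bar z\ell}\rfloor$ coordinates enter.

Write $a_i=r_i+\sqrt2\,b_i$, where $r_i$ consists of the entries of $a_i$ strictly before its entry time. If $i$ never enters, then $b_i=0$. In all cases $\|r_i\|^2\le1/\ell$.

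For a fixed set $S\subseteq\{1,\dots,n_z\}$ of serial numbers, let $B_S$ contain the corresponding columns $b_i$. Unassigned numbers give zero columns. The matrix $B_S$ is causal, because a column vanishes until its serial number is assigned.

For a fixed set $J$ of coordinates, put

$$
\Sigma_S=I+B_SB_S^T,\qquad \Sigma_{S,J}=\Sigma_S+A_JA_J^T.
$$

Let $\pi(S,J)$ be the law that independently includes each serial number with probability $e^{-\bar z\ell}/\ell$ and each coordinate with probability $k/n$. By (3.2),

$$
f_z(y)=\sum_{S,J}\pi(S,J)\,\mathcal N\big(y;\ell^2\nu_z\Sigma_{S,J}(y)\big)
$$

is a probability density. Any single term bounds it from below. We may therefore choose $S$ and $J$ after seeing a typical pair $(K,y)$.

**Choice of $S$.** With $y$ fixed, identify serial numbers with coordinates. Among sets $S$ of entered elements of $K$, choose one maximizing $\ell^{-|S|}\det\Sigma_S$. Adding or removing one element shows that

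$$
b_i^T\Sigma_S^{-1}b_i\le\ell-1\quad(i\in K\setminus S),\qquad
1-\frac1\ell\le b_i^T\Sigma_S^{-1}b_i\le1\quad(i\in S). \tag{3.5}
$$

Let $G=I+A_KA_K^T$, and let $R$ have columns $r_i$, $i\in K$. Then $\|R\|_F^2\le k/\ell$. Since $b_ib_i^T\preceq a_ia_i^T+r_ir_i^T$, we have $\Sigma_S\preceq G+RR^T$. The Woodbury identity gives

$$
G^{-1}-(G+RR^T)^{-1}\preceq G^{-1}RR^TG^{-1}.
$$

Summing (3.5) over $S$, we obtain

$$
|S|(1-1/\ell)\le m-\operatorname{tr}\Sigma_S^{-1}\le N(z)+k/\ell.
$$

As $|S|\le k$, it follows that $|S|\le N(z)+2k/\ell$.

**Choice of $J$.** Write $\|v\|_*^2=v^T\Sigma_S^{-1}v$. By (3.5), $\|a_i\|_*^2\le4\ell$ for all $i\in K$. Include each element of $K$ in $J$ independently with probability $1/\ell$, and put

$$
e=A_K\xi_K-\ell A_J\xi_J.
$$

This is a sum of independent centered vectors, so $\mathbb E\|e\|_*^2\le4\ell^2\|\xi_K\|^2$. By Markov's inequality, some $J$ satisfies both

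$$
|J|\le3k/\ell,\qquad \|e\|_*\le4\ell\|\xi_K\|.
$$

**The chosen term.** The bounds on $|S|$ and $|J|$ give

$$
-\log\pi(S,J)\le|S|(\bar z\ell+\log\ell)+|J|\ell+O(k)\le\bar z\ell N(z)+O(k\log\ell). \tag{3.6}
$$

Next, $y/\sqrt{\nu_z}=\ell A_J\xi_J+e+w/\sqrt{\nu_z}$. The matrix $\Sigma_{S,J}$ dominates each of $A_JA_J^T$, $\Sigma_S$ and $I$. The triangle inequality therefore gives

$$
y^T(\ell^2\nu_z\Sigma_{S,J})^{-1}y\le(5\|\xi_K\|+\|w\|)^2=O(k). \tag{3.7}
$$

Finally, $\Sigma_{S,J}\preceq2(G+RR^T)$ and $\log\det(G+RR^T)\le\log\det G+\|R\|_F^2$. Hence

$$
\log\det(\ell^2\nu_z\Sigma_{S,J})\le\log\det(\nu_zI+\mu^2\Phi_K\Phi_K^T)+O(k\log\ell). \tag{3.8}
$$

Combining (3.6)–(3.8) with $p_K(y)\le(2\pi)^{-m/2}\det(I+\mu^2\Phi_K\Phi_K^T)^{-1/2}$ proves the lemma. □

# Chapter 4. Support Recovery: Sufficient Conditions

## 4.1 The Pipelined Sampler

The sampler finds an index one digit at a time. Each sample carries digits of many indices at widely separated power levels. Once an index is found, its value is sampled directly and subtracted from earlier samples. This uncovers the weaker digits beneath it.

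Giving coordinate $i$ *weight* $h$ in a sample means setting its coefficient to $h/\mu$, so that it contributes $h\xi_i$.

**Constants.** Given $\epsilon$ and $\Lambda$, we choose, in order,

$$
\delta,\quad T=\lceil1/\delta\rceil,\quad q,\quad M,\quad\eta,\quad\tau,\quad C_1,\quad\lambda,\quad C_2.
$$

The numbers $\delta$ and $\eta$ are sufficiently small, and the other free constants sufficiently large, in terms of the earlier ones. Both $q$ and $M$ are integers.

Put $r=2q+1$ and fix $a\in(q/r,1/2)$. Choose $\eta\le1/3$ so that $\kappa=1+\eta$ satisfies

$$
a\kappa<\frac12,\qquad \frac a\eta\left(1-\kappa^{-r/q}\right)\ge1+5\eta. \tag{4.1}
$$

This is possible because the left side of the second inequality tends to $ar/q>1$ as $\eta\to0$. Define

$$
\lambda_j=\lambda\kappa^j,\qquad R_j=e^{\eta\lambda_j},\qquad G_\nu=\exp\left(\frac{a\lambda}{\eta}\kappa^{\nu/q}\right),\qquad s=\sqrt{\mathsf{SNR}/C_2}.
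$$

We assume $s\ge1$ and that $k$ and $n/k$ are sufficiently large.

**Addresses.** Permute the coordinates uniformly at random and number them $0,\dots,n-1$. Put

$$
B=\lceil(1+\delta)k/q\rceil,\qquad Q_1=1,\qquad Q_j=\lceil e^{\lambda_j}\rceil\ \ (j\ge2),\qquad P_j=BMQ_1\cdots Q_{j-1}.
$$

A *batch* is a residue class modulo $B$. It consists of $M$ *cells*, which are residue classes modulo $BM$. Digit $j$ of coordinate $i$ is $t_j(i)=\lfloor i/P_j\rfloor\bmod Q_j$. Let $L\ge2$ be the least integer with $P_{L+1}\ge n$.

**Stages.** Samples are grouped into *frames* of $r$ samples, whose positions are called *lanes*. A batch passes through stages $0,\dots,L$, each in a different frame.

- *Stage 0.* Let $\Psi$ be an $r\times M$ Vandermonde matrix with distinct nodes in $(0,1)$. Choose $C_\Psi\ge1$ such that $\|v\|_\infty\le C_\Psi\|\Psi v\|_\infty$ for all $2q$-sparse $v$, and put $g=3C_\Psi R_0^2$. The batch adds $sg\Psi c$ to the frame, where $c\in\mathbb R^M$ contains its cell sums of $\xi$. The decoder finds the best $q$-sparse fit $\hat c$ in the maximum norm. It selects $q$ distinct cells covering the support of $\hat c$. These are the initial candidate sets $V_1$ of $q$ *tracks*, numbered $u=0,\dots,q-1$.

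- *Stage $j\ge1$.* Track $u$ has a candidate set $V_j$, which is a residue class modulo $P_j$. Put $\nu=jq+u$. In lane $\nu\bmod r$, each $i\in V_j$ receives weight $sgG_\nu(1+t_j(i)/Q_j)$. Let $v$ be the reading of that lane divided by $sgG_\nu$. The decoder chooses the digit $t\in\{0,\dots,Q_j-1\}$ for which $(1+t/Q_j)\hat\xi_{j-1}$ is nearest to $v$. At stage 1 it simply takes $t=0$. It then sets
$$
\hat\xi_j=\frac{v}{1+t/Q_j},\qquad V_{j+1}=\{i\in V_j:t_j(i)=t\}.
$$

- *Closing.* Each set $V_{L+1}$ has at most one element. These elements form the *list* of the batch. Each listed coordinate $i$ is sampled directly, with coefficient $1/4$ at $i$ and zero elsewhere. Four times this sample estimates $x_i$.

**Schedule.** A *segment* pipelines $T2^L$ batches, numbered $b=1,2,\dots$. Stage $j$ of batch $b$ is placed in frame $b+D_j$, where

$$
D_j=2^L-2^{L-j}.
$$

The batch closes immediately after frame $b+D_L$. To obtain the *reading* for stage $j$, the decoder subtracts the estimated contributions of the listed coordinates of all higher-stage batches in that frame.

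This schedule is causal. For $j<L$, those batches have numbers at most $b-2^{L-j-1}$. They are closed by the end of frame $b-2^{L-j-1}+D_L=b+D_{j+1}-1$, before batch $b$ needs its next weights.

**Underlay.** Any spare SNR carries further batches beneath the pipeline. Put

$$
\gamma'=\frac{2\log s}{\ell},\qquad U=\left\lfloor(2T-1)(1-e^{-\gamma'/2})\right\rfloor\le2T-2.
$$

Divide the first $T2^L$ frames of a segment into *blocks* of $T$ frames, and give each block $U$ new batches. Each coordinate of the $u$th new batch has weight vector $h_u\psi_i$ in that block. The vectors $\psi_i$ are independent and uniform on $[-1,1]^{rT}$, and

$$
h_{U+1}=1,\qquad h_u=C_1(n/k)^{1/(2T-u)}\,h_{u+1}.
$$

Since $\sum_{u\le U}\frac1{2T-u}\le\log\frac{2T-1}{2T-1-U}\le\gamma'/2$, we have

$$
h_1\le C_1^{2T}s. \tag{4.2}
$$

At the end of the segment, subtract all direct estimates from each block. Put $\tau'=2T\tau\sqrt{rT}$. For $u=1,\dots,U$, list a smallest set of at most $q$ coordinates of batch $u$ such that the block lies within distance $\tau'h_{u+1}$ of the span of their vectors and those listed earlier. If there is none, use the empty list.

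**Output.** Process the first $B'=\lceil(1-\alpha+\epsilon/2)B\rceil$ batches, padding the last segment with empty ones. Take the union of the lists, and pad or truncate it to size $k$.

## 4.2 Results

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ and $\Lambda$ there is a constant $C$ with the following property. Suppose that $n/k\ge C$, $\mathsf{SNR}\ge C$, $k\ge\ell^C$ and $\epsilon\le\alpha<1$. Then the pipelined sampler uses*

$$
m\le\frac{(1-\alpha+\epsilon)k}{\theta(\gamma)}
$$

*samples, and on every signal in $\mathcal R(\Lambda)$ it fails with probability at most $\exp(-k/\ell^C)$. Its matrix always has operator norm at most $3/4$. For fixed $\epsilon$ and $\Lambda$, it uses polynomially many arithmetic operations.*

Now consider linear sparsity, $k/n\to\Omega$, with fixed SNR. Let $\rho^*$ be the infimum of the densities $\lim m/n$ at which some adaptive scheme has vanishing error probability on $\mathcal G$. Theorems 3.1 and 4.1 give the following.

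**Corollary 4.1.** *For $\alpha\in(0,1)$ and $\epsilon>0$ there is a constant $C$ such that, whenever $\Omega\le1/C$ and $\mathsf{SNR}\ge C$,*

$$
\left|\frac{\rho^*}{\Omega}-\frac{1-\alpha}{\theta(\gamma)}\right|\le\epsilon.
$$

## 4.3 Discussion

Learning a digit with $Q$ values shrinks a candidate set by a factor $Q$, so its coordinates can be given $Q$ times more power. Sending that digit uses a power range of about $Q^2$. The digits of one index must therefore be spread over slightly more than two lanes. The direct sample is the third.

Underlay batches need no direct samples, but each decoded value occupies one dimension at all lower levels. This produces the exponential term in $\theta$. The cost per index is $3$ at $\gamma=0$, about $1.68$ at $\gamma=1$, and tends to $1$ as $\gamma\to\infty$.

At fixed SNR a positive fraction of the batches fail, and a failure can disturb other batches. The proof shows that failures pass only to lower stages, while failures that begin at high stages are very rare.

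## 4.4 Proofs

### 4.4.1 Proof of Theorem 4.1

We use two lemmas, proved below. The constants in $O(\delta)$ and $O(\delta^2)$ are absolute.

**Lemma 4.1.** *There are deterministic numbers $\rho_0,\dots,\rho_L$ with $\sum_j\rho_j\le1/4$ such that the stage-$j$ part of $\Phi$ has operator norm at most $\rho_j$. Moreover, $\|\Phi\|\le3/4$.*

**Lemma 4.2.** *The list of any given processed batch contains all its active coordinates with probability $1-O(\delta^2)$.*

**Number of samples.** Since $P_L<n$ and $\lambda_j$ grows geometrically, $2^L$ is at most a constant power of $\ell$. A segment handles $2^L(T+U)$ batches with at most $2^L(T+1)(3q+1)$ samples. Also,

$$
T+U\ge3T\theta(\gamma')-2,\qquad \gamma-\gamma'=\frac{\log C_2}{\ell}.
$$

For large $C$ we obtain

$$
m\le(1+O(\delta))\frac{(1-\alpha+\epsilon/2)k}{\theta(\gamma)}+O(2^LTq).
$$

This proves the sample bound when $\delta$ is small and $k\ge\ell^C$.

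**Distortion.** The number of active coordinates in a batch is hypergeometric. Its mean is at most $k/B+1\le(1-\delta/4)q$, and its variance is at most $q$. By Lemma 4.2 and Cauchy–Schwarz, a processed batch misses $O(\delta)q$ active coordinates on average.

The first $B'$ batches contain at least a fraction $B'/B$ of all coordinates. So the number $Z$ of listed active coordinates satisfies

$$
\mathbb EZ\ge(1-\alpha+\epsilon/2-O(\delta))k.
$$

The lists have total size at most $qB\le(1+2\delta)k$. Truncation therefore loses at most $2\delta k$ indices.

Each segment contributes between $0$ and $\Delta=3Tq2^L$ to $Z$. Expose the positions and values of the active coordinates one at a time. Then expose the noise and underlay vectors one segment at a time. There are at most $2k$ steps.

Two possible positions of an active coordinate can be coupled by a transposition, which affects at most two segments. The Doob martingale thus has increments at most $2\Delta$. Azuma's inequality gives

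$$
\mathbb P\{Z<\mathbb EZ-\delta k\}\le\exp\left(-\frac{\delta^2k}{16\Delta^2}\right)\le\exp(-k/\ell^C).
$$

Outside this event the scheme succeeds.

Every search in the decoder is over a single digit or over subsets of constant size. The number of operations is therefore polynomial. □

### 4.4.2 Proof of Lemma 4.1

For $1\le j\le L$, the stage-$j$ rows have disjoint supports, each of size at most $2n/P_j$. We have

$$
P_j\ge Be^{(\lambda_j-\lambda_2)/\eta},\qquad G_\nu\le e^{a\kappa\lambda_j/\eta}.
$$

Since $\mu=s\sqrt{C_2n/k}$ and $k\le qB$, this part of $\Phi$ has norm at most

$$
\rho_j=2g\sqrt{2q/C_2}\,\exp\left(\frac{\lambda_2}{2\eta}-\frac{(1/2-a\kappa)\lambda_j}{\eta}\right).
$$

These numbers are summable by (4.1). The stage-0 part is block diagonal, with norm at most $\rho_0=g\sqrt{2qr/C_2}$. Thus $\sum_j\rho_j\le1/4$ for large $C_2$.

The underlay is also block diagonal. Each block has $rT$ rows and at most $4Tn/B$ columns, so by (4.2) its norm is at most $1/4$ for large $C_2$. The direct samples involve distinct coordinates and contribute at most $1/4$. □

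### 4.4.3 Proof of Lemma 4.2

**Basic estimates.** Call a batch *$R$-regular* if its values $\xi_i$ have total magnitude at most $R$ and each non-zero value has magnitude at least $1/R$. This holds whenever the batch's part of the sum in Definition 2.2 is at most $\sqrt R$. By Markov's and Chebyshev's inequalities,

$$
\mathbb P\{\text{not $R$-regular}\}\le\frac{\Lambda q}{\sqrt R},\qquad
\mathbb P\{\text{more than $q$ active coordinates}\}\le\frac{16}{\delta^2q}. \tag{4.3}
$$

A union bound over pairs gives

$$
\mathbb P\{\text{two active coordinates of the batch agree modulo }P_j\}\le\binom k2\frac{2}{BP_j}\le\frac{q^2B}{P_j}. \tag{4.4}
$$

Let $w_f$ be the noise in frame $f$, and let $w_b'\in\mathbb R^q$ be the noise reserved for the direct samples of batch $b$. In any lane of frame $f$, the sampling noise and the errors of the direct estimates together contribute at most

$$
W_f=\|w_f\|_\infty+4\sum_j\rho_j\|w'_{f-D_j}\|_1,
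$$

where absent batches are omitted. Lemma 4.1 gives $\mathbb EW_f\le4q$.

Let $Y_f$ be $W_f$ plus the largest magnitude of the underlay in that frame. By (4.2) and (4.3),

$$
\mathbb P\{Y_f>sR\}\le C_3/\sqrt R\qquad(R\ge1), \tag{4.5}
$$

where $C_3$ does not depend on $\lambda$ or $C_2$.

**Losses.** A pipelined batch has a *loss at stage 0* if one of its active coordinates is in no track. It has a *loss at stage $j\ge1$* if some track has an active coordinate in $V_j\setminus V_{j+1}$. Let $p_j$ be the largest probability of such a loss over all batches. Since $Q_1=1$, we have $p_1=0$.

Say that stage $j$ of a batch is *cancelled* if the batch has no loss at any stage $i\ge j$. In that case, every active coordinate with a weight in stage $j$ is eventually sampled directly.

**Interference.** Consider a track at stage $j\ge1$ in frame $f$, with $\nu=jq+u$. Other tracks in its lane have numbers congruent to $\nu$ modulo $2q+1$. Their stages therefore differ from $j$ by at least two.

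Call stage $j$ of this batch *quiet* if:

1. all batches at lower stages in frame $f$ are $R_j$-regular;
2. $Y_f\le sR_j$;
3. all stages $j'\ge j+2$ in frame $f$ are cancelled.

By (4.1), $G_\nu/G_{\nu-r}\ge e^{\lambda_j}R_j^5$. In particular, successive gains in a lane at least double.

At a quiet stage, everything in the reading other than the track's own contribution has magnitude at most

$$
sR_j(1+g+4gG_{\nu-r})\le6sgR_jG_{\nu-r}.
$$

For large $\lambda$, the error $e_j$ in the normalized reading $v$ consequently satisfies

$$
|e_j|\le e^{-\lambda_j}R_j^{-3}. \tag{4.6}
$$

**Decoding a digit.** Let $j\ge2$. Suppose that stages $j-1$ and $j$ of a batch are quiet, that the batch is $R_j$-regular, and that no two of its active coordinates agree modulo $P_{j-1}$. We show that it has no loss at stage $j$.

Let $i\in V_j$ be active. It was the only active coordinate in $V_{j-1}$, and its digit was chosen at that stage. By (4.6) and $\eta\le1/3$,

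$$
|\hat\xi_{j-1}-\xi_i|\le e^{-(1+3\eta)\lambda_{j-1}}\le e^{-\lambda_j}R_j^{-3/2}.
$$

The points $(1+t/Q_j)\hat\xi_{j-1}$ are therefore at least $e^{-\lambda_j}/(4R_j)$ apart. The reading is within $3e^{-\lambda_j}R_j^{-3/2}$ of the correct point. For large $\lambda$ this is less than half the spacing, so $i\in V_{j+1}$.

**Decoding the cells.** Suppose that a batch is $R_0$-regular and has at most $q$ active coordinates, all in different cells. Suppose also that its stage-0 frame has $Y_f\le sR_0$ and that all higher stages in that frame are cancelled. Then

$$
\|\hat c-c\|_\infty\le2C_\Psi R_0/g<1/R_0.
$$

Every occupied cell is selected, so there is no loss at stage 0.

**Propagation of losses.** For $j\ge2$, quietness at stages $j-1$ and $j$ involves only losses at stages strictly above $j$. The same is true of the conditions for stage 0. Union bounds and (4.3)–(4.5) give

$$
p_j\le\pi_j+2\sum_{i>j}(i-j)p_i\qquad(0\le j\le L), \tag{4.7}
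$$

where $\pi_1=0$ and

$$
\pi_0=\frac{16}{\delta^2q}+\frac{q^2}M+\frac{C_4}{\sqrt{R_0}},\qquad
\pi_j=\frac{C_4\,j}{\sqrt{R_{j-1}}}+\frac{q^2B}{P_{j-1}}\quad(j\ge2).
$$

The constant $C_4$ does not depend on $\lambda$ or $C_2$.

Multiply (4.7) by $6^j$ and sum. Since $2\sum_{t\ge1}t6^{-t}=12/25<1/2$,

$$
\sum_j6^jp_j\le2\sum_j6^j\pi_j\le\frac{32}{\delta^2q}+\frac{506q^2}{M}+o(1).
$$

The last term tends to zero as $\lambda\to\infty$, uniformly in $L$, because $R_j$ and $Q_j$ grow doubly exponentially. Choose $q$, $M$ and $\lambda$ so that the right side is at most $\delta^3$. This proves the lemma for pipelined batches.

It also shows that all stages in a given frame are cancelled, except with probability at most $\sum_j(j+1)p_j\le\delta^3$.

**The underlay.** Fix a block. For large $\tau$, the following hold together with probability $1-O(\delta^2)$:

- every stage in its $T$ frames is cancelled;
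- each of these frames has $W_f\le\tau$;
- each underlay batch is $\tau$-regular and has at most $q$ active coordinates.

Let $K_u$ be the active set of underlay batch $u$, and suppose that $K_1,\dots,K_{u-1}$ have been found exactly. The later batches and the noise have total norm at most $\tau'h_{u+1}$. So $K_u$ passes the decoder's test.

Consider a set $S$ of at most $q$ coordinates of the batch that omits some $i\in K_u$. Let $\Pi$ project orthogonally to the vectors indexed by $S\cup K_1\cup\dots\cup K_{u-1}$. This projection has rank at least $d_u=q(2T-u)$ and does not depend on $\psi_i$. If $S$ passes the test, then

$$
\Big\|\Pi\sum_{i'\in K_u}\xi_{i'}\psi_{i'}\Big\|\le2\tau'h_{u+1}/h_u. \tag{4.8}
$$

We bound the probability of (4.8) by conditioning only on the permuted signal and the other underlay vectors. Projections of $\psi_i$ have densities bounded in terms of $rT$, and $|\xi_i|\ge1/\tau$. The probability is therefore at most

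$$
C_5\left(\frac{2\tau\tau'h_{u+1}}{h_u}\right)^{d_u}=C_5\left(\frac{2\tau\tau'}{C_1}\right)^{d_u}\left(\frac kn\right)^q,
$$

where $C_5$ depends only on $rT$.

There are at most $(3qn/k)^q$ sets $S$ for each $u$. For large $C_1$, the union over all $S$ and $u$ has probability at most $\delta^2$. Outside that union, every passing set contains $K_u$, so the smallest one equals $K_u$. Induction on $u$ completes the proof. □

# Chapter 5. Support Recovery: Effects of Noise Prior to Sampling

## 5.1 Results

In the observation-noise model of [1], a single standard Gaussian vector $w\in\mathbb R^n$ is added to the signal:

$$
y_t=\langle\phi_t,x+w\rangle. \tag{5.1}
$$

The lengths of the rows are now irrelevant, and repeating a sample gives no new information.

**Theorem 5.1.** *Theorems 3.1 and 4.1, and their corollaries, also hold for model (5.1).*

**Corollary 5.1.** *Let $k\ge2$, $n/k\to\infty$ and $1\le\beta\le(n/k)^{o(1)}$. Suppose that an algorithm takes $m$ adaptive noiseless linear samples of an arbitrary $v\in\mathbb R^n$ and, with probability at least $1/2$, returns $\hat v$ satisfying*

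$$
\|\hat v-v\|\le\beta\min_{k\text{-sparse }x'}\|v-x'\|.
$$

*Then $m\ge(3-o(1))k$.*

## 5.2 Discussion

For an i.i.d. Gaussian matrix with known support, Reeves [1] found that the two kinds of noise give different estimation errors. With a designed sampler, noise before sampling is always at least as harmful as noise after it. Conversely, any scheme whose matrix has operator norm below one works equally well in both models. Our optimal scheme has this property.

## 5.3 Proofs

**Proof of Theorem 5.1.** Suppose that adaptively chosen rows are orthonormal. Given $x$, the private randomness and the earlier samples, the component of $w$ orthogonal to the earlier rows is still standard Gaussian. By induction, the variables $\langle\phi_t,w\rangle$ are independent standard Gaussians, independent of $x$.

Any scheme for (5.1) can be given orthonormal rows by Gram–Schmidt, without changing the information it receives. It is then a scheme for (2.1). This transfers the converse.

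For achievability, Theorem 4.1 ensures that $I-\Phi\Phi^T$ is positive definite. Let $\chi_t$ be row $t$ of its lower-triangular Cholesky factor. This row depends only on $\phi_1,\dots,\phi_t$, and the extended rows $(\phi_t,\chi_t)$ are orthonormal.

The decoder draws its own standard Gaussian vector $w'\in\mathbb R^m$ and adds $\langle\chi_t,w'\rangle$ to sample $t$ of (5.1). By the first paragraph, the modified samples have exactly the law (2.1). □

**Proof of Corollary 5.1.** Take $\mathsf{SNR}=\beta^2\ell$, so that $\gamma\to0$. Apply the algorithm to $v=x+w$, where $1\le|\xi_i|\le2$ on the support. For large $n$, with probability at least $1/3$ the algorithm succeeds and $\|w\|^2\le2n$. On that event,

$$
\|\hat v-x\|^2\le4\beta^2\|w\|^2\le8k\mu^2/\ell.
$$

Let $\hat K$ index the $k$ largest entries of $\hat v$ in magnitude. Pair each missed index with a false one. Each pair contributes at least $\mu^2/2$ to the squared error, so $d(K,\hat K)\le16k/\ell$.

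Since $1/3>2e^{-k}$, Corollary 3.1 for model (5.1) shows that (3.1) must fail with $\alpha=16/\ell$. Hence $m\ge(3-o(1))k$. □

# Chapter 6. Conclusions and Future Work

For sparse Gaussian signals at large SNR, an adaptive linear sample can recover $1-\frac23e^{-\gamma/2}$ support indices on average, and no more. A polynomial-time sampler reaches this limit whether the noise enters before or after sampling.

Three questions remain. First, our converse holds for every $\mathsf{SNR}\ge1$, but the scheme approaches it only as the SNR grows, and its constants are large. The exact threshold at moderate SNR is open.

Second, the scheme assumes the moment condition of Definition 2.2. Extending it to arbitrary dynamic range and non-Gaussian tails would be needed to match Corollary 5.1 for all vectors.

Third, filling the pipeline takes a power of $\log(n/k)$ samples. We have not determined the sharp threshold when $k$ is comparable to this overhead.

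# Bibliography

[1] G. Reeves, "Sparse signal sampling using noisy linear projections," Tech. Rep. UCB/EECS-2008-3, UC Berkeley, 2008.

[2] M. Gastpar and Y. Bresler, "On the necessary density for spectrum-blind nonuniform sampling subject to quantization," in *Proc. ICASSP*, 2000.

[3] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. Inf. Theory*, 2012. arXiv:1006.3128.

[4] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Trans. Inf. Theory*, 2013. arXiv:1002.4458.

[5] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017. arXiv:1501.07440.

[6] P. Indyk, E. Price and D. Woodruff, "On the power of adaptivity in sparse recovery," in *Proc. FOCS*, 2011. arXiv:1110.3850.

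[7] E. Price and D. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proc. SODA*, 2013. arXiv:1205.3518.

[8] V. Nakos, X. Shi, D. Woodruff and H. Zhang, "Improved algorithms for adaptive compressed sensing," in *Proc. ICALP*, 2018. arXiv:1804.09673.

[9] A. Kamath and E. Price, "Adaptive sparse recovery with limited adaptivity," in *Proc. SODA*, 2019.

[10] E. Arias-Castro, E. Candès and M. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013. arXiv:1111.4646.

[11] M. Malloy and R. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inf. Theory*, 2014. arXiv:1306.6239.

[12] C. Aksoylar and V. Saligrama, "Information-theoretic bounds for adaptive sparse recovery," 2014. arXiv:1402.5731.

[13] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[14] S. Kakade and A. Ng, "Online bounds for Bayesian algorithms," in *Proc. NIPS*, 2004.

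[15] S. Gerchinovitz, "Sparsity regret bounds for individual sequences in online linear regression," *J. Mach. Learn. Res.*, 2013.

[16] M. Gu and S. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization," *SIAM J. Sci. Comput.*, 1996.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[18] T. Cover and J. Thomas, *Elements of Information Theory*. Wiley, 1991.

[19] A. Joseph and A. Barron, "Fast sparse superposition codes have near exponential error probability for R < C," *IEEE Trans. Inf. Theory*, 2014.

[20] M. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009.
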